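# No regret with logarithmically many SLA breaches in online resource allocation with nested constraints and a Slater margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online resource reservation with adversarial convex Lipschitz costs and adversarial convex constraints. Each constraint has a service-level agreement (SLA) that specifies which patterns of outages are tolerated. Under a Slater condition, we give a deterministic algorithm with dimension-free $O(\sqrt T)$ regret against the best fixed reservation that meets all SLAs. If a constraint depends on $k$ known linear measurements and its feasible sets are nested, its SLA is breached only $O(k\log(MT/\epsilon))$ times. Here $M$ is the number of constraints and $\epsilon$ is the Slater margin, for a domain of unit diameter. Demand and wireless link constraints in edge computing are nested, with $k\le2$. Without nestedness, $O(k^5\log(MT/\epsilon))$ breaches suffice if the SLA's allowance is multiplied by $2k$. We prove that logarithmic growth in $T$ is necessary at this regret, and that without nestedness deterministic algorithms need a multiplier of at least $k+1$.**

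***Index Terms*—Online convex optimization, resource allocation, service outages, service-level agreements.**

## I. Introduction

An edge network reserves computing and radio resources before it knows the demands and the channel conditions. Reserving too much is costly, and reserving too little interrupts a service. Online Convex Optimization (OCO) with time-varying constraints models this choice without statistical assumptions.

Most work in this model bounds the static regret and the *fit*, which is the total amount of constraint violation. Sinha and Vaze [2] obtain regret $O(\sqrt T)$ and fit $O(\sqrt T\log T)$. Sarkar and Chakrabartty [3] obtain $O(\sqrt T)$ for both, with polynomial dependence on the dimension. In dimension two, Balasundaram et al. [4] reduce the fit to $O(T^{1/3})$.

Chouayakh and Destounis [1] observed that a small fit is compatible with an outage in every slot. They introduced the *outage fit*, which counts violations. Under a Slater condition they stated bounds of $O(T^{3/4})$ on the static regret and $O(T^{7/8})$ on the outage fit.

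All these results use a benchmark that never violates a constraint, and so must provision for the worst slot. In the experiments of [1], a peak in demand makes that benchmark expensive for the rest of the horizon. Operators instead sign SLAs, such as "at most one slot in a thousand is lost in every window of a given length". The natural goal is to match the cost of the best reservation that honours these agreements while honouring them as well.

Weakening the benchmark's constraints is known to be delicate. Mannor et al. [5] show that sublinear regret and violation are incompatible when the benchmark is only feasible on average. Liakopoulos et al. [6], [7] require the benchmark to satisfy an averaged constraint on every window, and obtain bounds polynomial in $T$. Srinivas [8] studies prediction intervals on a line and shows that, on arbitrary sequences, competing with the shortest interval of given coverage multiplies the number of misses.

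This paper treats arbitrary SLAs, with arbitrary coupling through the costs and the set of reservations. The contributions are:

1) We introduce the *breach count*, which extends the outage fit to any SLA that remains satisfied when outages are removed.
2) Under a Slater condition, we obtain dimension-free $O(\sqrt T)$ regret against every compliant reservation, with logarithmically many breaches for each nested constraint of bounded local dimension. This covers all time-varying constraints of the edge network in [1]. When no outage is tolerated, the exponents $3/4$ and $7/8$ above are replaced by regret $O(\sqrt T)$ and logarithmically many outages at each location and link.
3) Under the same condition, we extend the result to all convex constraints of local dimension $k$, with the SLA's allowance multiplied by $2k$.
4) We prove that the logarithm is necessary at this regret, even with randomization. For deterministic no-regret algorithms and general constraints, the multiplier must be at least $k+1$.

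The algorithm adds prices to follow-the-regularized-leader [9]. Its geometry comes from centroid cutting-plane methods [10], and its potential is, up to a constant, the characteristic function of a convex cone [11]. Dong et al. [12] also keep one low-dimensional body per component, to bound the total number of oracle calls in offline optimization. The new step here is a price update that makes progress whenever the reservation *moves*, even if no candidate reservation has been ruled out.

## II. System Model and Problem Formulation

### A. Model components

Reservations belong to a known compact convex set $\Omega\subset\mathbb R^N$ of diameter at most $R$. This set encodes the time-invariant restrictions, such as capacities and flow conservation. In slot $t=1,\dots,T$ the controller selects $x^t\in\Omega$, and then the cost and the constraints of that slot are revealed. Our upper bounds hold for each realized sequence, so the adversary may be adaptive and may even see $x^t$.

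Norms are Euclidean, $\mathbb B$ is the closed unit ball, and an *interval* is a set of consecutive slots.

### B. Cost function

The cost $f^t:\Omega\to\mathbb R$ is convex. The controller observes a subgradient $\nabla^t$ of $f^t$ at $x^t$, with $\|\nabla^t\|\le G$. The constants $G,R>0$ are known.

### C. Constraints

There are $M$ constraints. Constraint $i$ sees the reservation through a known linear map $P_i:\mathbb R^N\to\mathbb R^{k_i}$ of operator norm at most one. We call $k_i\ge1$ its *local dimension*.

Slot $t$ reveals a convex set $K_i^t\subset\mathbb R^{k_i}$, and a reservation $x$ suffers an outage if $P_ix\notin K_i^t$. The outage sets of a fixed point $z\in\mathbb R^{k_i}$ and of the algorithm are

$$O_i^t(z)=\{s\le t: z\notin K_i^s\},\qquad O_i=\{t\le T:P_ix^t\notin K_i^t\}.$$

Constraint $i$ is *nested* if any two of its sets $K_i^t$ are comparable by inclusion. The sets may grow and shrink in any order over time.

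The edge network of [1] has two kinds of time-varying constraints, and both are nested.

- **Locations.** The total rate reserved for a location must exceed its demand. Here $k_i=1$ and $K_i^t$ is a half-line.
- **Wireless links.** The traffic $w$ and power $p\ge0$ must satisfy $w<b_w\log_2(1+\alpha^tp)$. Here $k_i=2$ and $K_i^t$ increases with the channel parameter $\alpha^t$.

## III. Design Objectives

**Definition 1 (SLA).** *An SLA is a nonempty family $\mathcal S$ of finite sets of slots that is closed under taking subsets. We write $\mathcal S^{(m)}$ for the SLA consisting of all unions of $m$ members of $\mathcal S$.*

The strictest SLA is $\{\emptyset\}$. Another example is the *$(\sigma,\rho)$-bucket*, which consists of the sets $O$ with $|O\cap I|\le\sigma+\rho|I|$ for every interval $I$. It allows an outage rate $\rho$ and bursts of size $\sigma$, and $\rho=0$ gives a total budget. Sliding-window quotas and limits on the duration of an outage are also SLAs.

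Each constraint $i$ has a known SLA $\mathcal S_i$. A reservation $y\in\Omega$ is *compliant* if $O_i^T(P_iy)\in\mathcal S_i$ for all $i$. The set of compliant reservations need not be convex. We use the following metrics.

- **Regret:** the excess cost over the best compliant reservation,
$$\mathrm{Reg}^T=\sum_{t=1}^Tf^t(x^t)-\inf_{y\text{ compliant}}\sum_{t=1}^Tf^t(y).$$
- **Outage fit** [1]: the total number of outages, $\mathrm{OutageFit}^T=\sum_i|O_i|$.

The outage fit also counts outages that the SLA tolerates. The next metric counts only failures of the agreement.

**Definition 2 (Breach count).** *$\mathrm{Br}(O,\mathcal S)$ is the largest number of disjoint intervals $J$ such that $O\cap J\notin\mathcal S$.*

This is the count kept by an auditor who clears the record each time the SLA is broken. In particular, $\mathrm{Br}(O,\{\emptyset\})=|O|$.

If $\mathcal S$ is a $(\sigma,\rho)$-bucket and $\mathrm{Br}(O,\mathcal S^{(m)})\le B$, then every interval $I$ satisfies

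$$|O\cap I|\le m\rho|I|+m\sigma(B+1)+B. \tag{1}$$

To see this, scan $I$ and delete each slot at which the outages since the previous deletion cease to belong to $\mathcal S^{(m)}$. At most $B$ slots are deleted. At most $B+1$ intervals remain, and the outages in each belong to $\mathcal S^{(m)}$.

## IV. Online Algorithm

Each constraint keeps an affine *price function* $\ell$, positive on all local points that still meet its SLA. It also keeps a small *cell* in which it asks the reservation to stay.

A demand constraint illustrates the idea. Let $z_0$ be the lowest capacity that still meets the SLA, and write $\ell(z)=W+\lambda(z-z_0)$. The constraint asks for capacity at least $z_0+W/(2\lambda)$. If that level breaks the SLA, then $z_0$ rises past it and $W$ grows by a factor of at least $3/2$. If the rest of the network refuses that level even at price $3\lambda/2$, we tilt $\ell$ about that level to slope $3\lambda/2$, and $W$ becomes $3W/4$.

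In both cases $\int_{z_0}^\infty\ell^{-2}=1/(W\lambda)$ falls by a constant factor. The regret analysis keeps prices polynomially bounded, so this can happen only logarithmically often. We now give the general construction.

### A. Cells and prices

Fix a constraint and drop its index. Let $n=k+1$, let $0<r\le1/8$ be a parameter, and put $\theta=r/25$.

A *state* is a pair $(C,\ell)$, where $C\subset\mathbb R^k$ is a convex body and $\ell$ is an affine function positive on $C$. Its potential and its center are

$$V(C,\ell)=\int_C\ell(z)^{-n}dz,\qquad c=\frac{\int_Cz\,\ell(z)^{-n-1}dz}{\int_C\ell(z)^{-n-1}dz}.$$

Let $\pi$ be the probability measure on $C$ with density proportional to $\ell^{-n}$.

The linear-fractional map $z\mapsto(z-c)/\ell(z)$ sends segments in $\{\ell>0\}$ to segments. It is injective there, because its value $q$ determines $\ell(z)$ through $1-\nabla\ell\cdot q=\ell(c)/\ell(z)$. Its Jacobian determinant is $\ell(c)\ell(z)^{-n}$. It therefore sends $\pi$ to the uniform distribution on a convex body, whose mean is zero by the choice of $c$.

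Let $\Gamma$ be the inverse square root of the covariance of this distribution, and define

$$\psi(z)=\frac{\Gamma(z-c)}{\ell(z)},\qquad Q(s)=\{z:\|\Gamma(z-c)\|\le s\,\ell(z)\}.$$

Under $\pi$, the vector $\psi(z)$ is uniform on $\psi(C)$, with mean zero and identity covariance. We use three standard facts about such distributions. For every unit vector $a$ and every $s\ge0$,

$$\mathbb B\subset\psi(C)\subset n\mathbb B,\qquad \pi(a\cdot\psi>s)\ge\frac1e-s,\qquad \pi(|a\cdot\psi|>s)\le e^{1-s}. \tag{2}$$

The first is from [13]. The second combines Grünbaum's inequality with the fact that a log-concave density of variance one on the line is at most one. These two ingredients and the third fact are in [14, Sec. 5].

Since $\ell>0$ on $Q(s)$, it follows that for $s\le1$ the set $Q(s)$ lies in $C$, and $\psi$ maps it onto $s\mathbb B$. The *cell* of the state is $Q(r)$.

For $\xi\in\mathbb B$, define

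$$\ell_\xi(z)=\ell(z)+\frac\theta n\Big(\frac r2\|\xi\|^2\ell(z)-\xi\cdot\Gamma(z-c)\Big),\qquad h(z)=\min_{\xi\in\mathbb B}\ell_\xi(z). \tag{3}$$

The function $h$ is concave on $\mathbb R^k$. The minimizer in (3) is unique:

$$\xi(z)=\frac{\Gamma(z-c)}{\max\{r\ell(z),\ \|\Gamma(z-c)\|\}}.$$

Hence $h$ is differentiable, and $\ell_{\xi(z)}$ is its tangent at $z$. Outside the cell, $\|\xi(z)\|=1$. Taking $\xi=0$ and using (2), respectively, gives

$$h\le\ell\ \text{ on }\mathbb R^k,\qquad h\ge\ell/2>0\ \text{ on }C. \tag{4}$$

**Lemma 1.** *Let $H\subset C$ be a convex body and let $z\in\mathbb R^k$. Suppose that $z\notin Q(r)$ or that $Q(1/8)\not\subset\operatorname{int}H$. Then $(H,\ell_{\xi(z)})$ is a state, and*

$$V(H,\ell_{\xi(z)})\le\Big(1-\frac{r^2}{100}\Big)V(C,\ell).$$

*Proof.* Write $\xi=\xi(z)=\|\xi\|a$ with $a$ a unit vector. By (4), $\ell_\xi>0$ on $C$. On $C$ we have

$$\ell_\xi=\ell\,(1-v/n),\qquad v=\theta\Big(\xi\cdot\psi-\frac r2\|\xi\|^2\Big),\qquad |v|\le n/2.$$

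In this range the second derivative of $(1-v/n)^{-n}$ is at most $\frac32e^{4|v|}$, since $n\ge2$. Convexity and Taylor's theorem give

$$1+v\le(1-v/n)^{-n}\le1+v+\tfrac34v^2e^{4|v|}. \tag{5}$$

Put $Y=|a\cdot\psi|+1/16$, so that $|v|\le\theta\|\xi\|Y$. By (2), $\pi(Y>s)\le e^{17/16-s}$. As $\theta\le1/200$,

$$\mathbb E_\pi\big[Y^2e^{4\theta Y}\big]\le e^{17/16}\int_0^\infty s^2e^{-(1-4\theta)s}ds\le7.$$

Also $\mathbb E_\pi v=-\theta r\|\xi\|^2/2$. Therefore

$$\frac{V(C,\ell_\xi)}{V(C,\ell)}\le1-\|\xi\|^2\Big(\frac{\theta r}2-\frac{21}4\theta^2\Big)\le1-\frac{r^2\|\xi\|^2}{100}. \tag{6}$$

If $z\notin Q(r)$, then $\|\xi\|=1$, and the claim follows from $H\subset C$.

If $Q(1/8)\not\subset\operatorname{int}H$, some point of $\frac18\mathbb B$ lies outside the interior of the convex body $\psi(H)$. By separation, there is a unit vector $a'$ with $a'\cdot\psi\le1/8$ on $H$. Thus $\pi(C\setminus H)\ge1/e-1/8>0.24$. Using (6), the left side of (5), and $\mathbb E_\pi|v|\le2\theta\le0.01$, we obtain

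$$\frac{V(H,\ell_\xi)}{V(C,\ell)}\le1-\mathbb E_\pi\big[(1+v)\mathbf 1_{C\setminus H}\big]\le0.77.\qquad\square$$

### B. The algorithm

Call a constraint *simple* if it is known to be nested or if its SLA is $\{\emptyset\}$. Set

$$(m_i,r_i)=\begin{cases}\big(1,\ \frac18\big)&\text{if constraint }i\text{ is simple},\\[4pt]\Big(2k_i,\ \frac1{128k_i(k_i+1)}\Big)&\text{otherwise}.\end{cases}$$

Fix $x^0\in\Omega$. The *survivors* of constraint $i$ after slot $t$ are

$$Z_i^t=\{z\in P_ix^0+2R\,\mathbb B:\ O_i^t(z)\in\mathcal S_i\}.$$

Let $H_i^t$ be their closed convex hull. Both sets decrease with $t$, because $\mathcal S_i$ is closed under taking subsets.

Let $h_i$ and $Q_i$ refer to the current state of constraint $i$, with parameter $r_i$. In slot $t$ the algorithm minimizes

$$\Phi(x)=\frac{\|x-x^0\|^2}{2\eta_t}+\sum_{s<t}\nabla^s\cdot(x-x^s)-\sum_{i=1}^Mh_i(P_ix),\qquad\eta_t=\frac R{G\sqrt{2t}}. \tag{7}$$

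---

**Algorithm 1** Online reservation under SLAs

1. Initialize $(C_i,\ell_i)=(P_ix^0+2R\,\mathbb B,\ GR/M)$ for every $i$.
2. **For** $t=1,2,\dots$:
   - (a) Let $x$ minimize (7) over $\Omega$.
   - (b) If some $i$ has $P_ix\notin Q_i(r_i)$ or $Q_i(1/8)\not\subset\operatorname{int}H_i^{t-1}$, *restart* the first such $i$: replace $\ell_i$ by the tangent of $h_i$ at $P_ix$, and replace $C_i$ by $H_i^{t-1}$. Return to (a).
   - (c) Otherwise play $x^t=x$, and observe $\nabla^t$ and the sets $K_i^t$.

---

The algorithm is analyzed with exact minimization, exact hull tests and exact $k_i$-dimensional integrals. We make no claim about its running time.

### C. Guarantees

For constraints that are not simple, we need a quantitative form of Steinitz's theorem. Results of this kind, and the maximum-volume argument used below, are known [15], [16]. We include a proof of the version we need.

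**Lemma 2.** *Let $A\subset\mathbb R^k$ be finite, with $\frac18\mathbb B\subset\operatorname{conv}A\subset n\mathbb B$ and $n=k+1$. Then some set of at most $2k$ points of $A$ has a convex hull containing $\frac1{128kn}\mathbb B$.*

*Proof.* Choose $v_1,\dots,v_k\in A$ maximizing $|\det(v_1,\dots,v_k)|$. By Cramer's rule, all points of $\operatorname{conv}A$ have coordinates in $[-1,1]$ in this basis. Every $q\in\frac1{128kn}\mathbb B$ is therefore of the form $\sum_j\alpha_jv_j$ with $|\alpha_j|\le\delta:=1/(16kn)$.

Choose $\tau>0$ such that $w=-\tau\sum_jv_j$ lies on the boundary of $\operatorname{conv}A$. Then $\tau\ge1/(8kn)=2\delta$. By Carathéodory's theorem on a face, $w$ is a convex combination of at most $k$ points of $A$.

With $\mu=(1-\sum_j\alpha_j)/(1+k\tau)>0$, we have

$$q=\mu w+\sum_j(\alpha_j+\mu\tau)v_j.$$

The coefficients sum to one. They are nonnegative because $\mu\tau\ge2\delta(1-k\delta)/(1+2k\delta)\ge\delta$. $\square$

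Our Slater condition asks for one reservation that meets the SLAs with a margin. That reservation may suffer outages, and the algorithm does not know it.

**Assumption 1.** *There are $u\in\Omega$ and $0<\epsilon\le R$ such that $O_i^T(z)\in\mathcal S_i$ for every $i$ and every $z\in P_iu+\epsilon\mathbb B$.*

**Theorem 1.** *In the model of Section II, suppose that Assumption 1 holds. Then Algorithm 1, which uses neither $T$ nor $\epsilon$, is well defined and satisfies*

$$\boxed{\mathrm{Reg}^T\le GR\big(\sqrt{2T}+1\big)}$$

*With $L=\ln(14MTR/\epsilon)$, every constraint $i$ satisfies*

$$\mathrm{Br}\big(O_i,\mathcal S_i^{(m_i)}\big)\le B_i:=1+\frac{100(k_i+1)L}{r_i^2}.$$

*In particular, for simple constraints and for the other constraints, respectively,*

$$\boxed{\mathrm{Br}(O_i,\mathcal S_i)=O(k_iL)}\qquad\boxed{\mathrm{Br}\big(O_i,\mathcal S_i^{(2k_i)}\big)=O(k_i^5L)}$$

*Proof.* Throughout the first $T$ slots, $C_i$ is one of the sets $H_i^t$ with $t<T$. It therefore contains $Z_i^T$, which contains $P_iu+\epsilon\mathbb B$ and $P_iy$ for every compliant $y$. Thus all the hulls are convex bodies, and Lemma 1 applies at each restart.

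*Step 1: a restart does not decrease $\min_\Omega\Phi$.* Let $x$ be the minimizer at which constraint $i$ restarts. Replace $h_i$ in (7) by its tangent at $P_ix$. The resulting function is convex and has the same value and gradient at $x$, so it has the same minimum over $\Omega$. By (4), the new $h_i$ lies below this tangent. Substituting it can only increase the function.

*Step 2: regret.* Initially $\min_\Omega\Phi\ge-GR$, by (4). When $x^t$ is played, strong convexity gives

$$\Phi(y)\ge\Phi(x^t)+\frac{\|y-x^t\|^2}{2\eta_t}\qquad\text{for }y\in\Omega.$$

Adding $\nabla^t\cdot(y-x^t)$ therefore lowers the minimum by at most $\eta_tG^2/2$. Replacing $\eta_t$ by $\eta_{t+1}$ does not lower it.

Consider any moment up to the end of slot $T$, and let $t'$ be the number of completed slots. Evaluating $\Phi$ at any $y\in\Omega$ gives

$$\begin{aligned}\sum_{s\le t'}\nabla^s\cdot(x^s-y)+\sum_ih_i(P_iy)&\le\frac{R^2}{2\eta_T}+GR+\sum_{t=1}^T\frac{\eta_tG^2}2\\&\le GR(\sqrt{2T}+1).\end{aligned} \tag{8}$$

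If $y$ is compliant, every $h_i(P_iy)$ is positive by (4). By convexity of the costs, (8) with $t'=T$ is then the regret bound. The next step shows that all $T$ slots are indeed completed.

*Step 3: the number of restarts.* Apply (8) with $y=u$. The first sum is at least $-GRT$, and all the terms $h_j(P_ju)$ are positive. By (4), at every moment

$$\ell_i(P_iu)\le2GR(T+\sqrt{2T}+1)\le7GRT.$$

Jensen's inequality on the ball $P_iu+\epsilon\mathbb B$ now yields

$$V(C_i,\ell_i)\ge\operatorname{vol}(\mathbb B)\,\epsilon^{k_i}(7GRT)^{-k_i-1}.$$

The initial potential is $\operatorname{vol}(\mathbb B)(2R)^{k_i}(GR/M)^{-k_i-1}$. The ratio of the initial to the current potential is thus at most $e^{(k_i+1)L}$. By Lemma 1, constraint $i$ restarts at most $B_i-1$ times. In particular, the inner loop terminates in every slot.

*Step 4: breaches.* The restarts of constraint $i$ divide the slots into at most $B_i$ intervals, called *epochs*. Within an epoch, all reservations are played with the same state of constraint $i$.

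Fix an epoch $\{t_1,\dots,t_2\}$. Since the test in step (b) was passed in slot $t_2$, the compact set $Q_i(1/8)$ lies in

$$\operatorname{int}H_i^{t_2-1}=\operatorname{int}\operatorname{conv}Z_i^{t_2-1}.$$

Each of its points lies in the interior of the hull of finitely many survivors. By compactness, there is a finite $A\subset Z_i^{t_2-1}$ with $Q_i(1/8)\subset\operatorname{conv}A$. If the constraint is not simple, apply Lemma 2 to $\psi(A)$. Since $\psi$ is injective and preserves convex hulls, we can reduce $A$ to at most $2k_i$ points while keeping $Q_i(r_i)\subset\operatorname{conv}A$.

In either case, $P_ix^t\in\operatorname{conv}A$ throughout the epoch. Each $K_i^t$ is convex, so an outage of the algorithm is an outage of some point of $A$. Hence

$$O_i\cap\{t_1,\dots,t_2-1\}\subset\bigcup_{z\in A}O_i^{t_2-1}(z). \tag{9}$$

Every set in this union belongs to $\mathcal S_i$. There are three cases.

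- If $\mathcal S_i=\{\emptyset\}$, the union is empty.
- If the constraint is nested, these sets form a chain, so the union is one of them. Indeed, two incomparable outage sets would give slots $s,t$ with $z\in K_i^s\setminus K_i^t$ and $z'\in K_i^t\setminus K_i^s$.
- If the constraint is not simple, the union has at most $2k_i$ terms.

So the left side of (9) belongs to $\mathcal S_i^{(m_i)}$. Any interval $J\subset\{1,\dots,T\}$ with $O_i\cap J\notin\mathcal S_i^{(m_i)}$ must therefore contain the last slot of an epoch. There are at most $B_i$ disjoint such intervals. $\square$

For the edge network, the algorithm keeps the *same outage rate* that the benchmark is allowed.

**Corollary 1.** *Consider the location and link constraints of Section II-C, with costs as in Section II-B. Give constraint $i$ a $(\sigma_i,\rho_i)$-bucket, and suppose that Assumption 1 holds. Then $\mathrm{Reg}^T\le GR(\sqrt{2T}+1)$, and for every constraint $i$ and every interval $I$,*

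$$|O_i\cap I|\le\rho_i|I|+O\big((\sigma_i+1)L\big).$$

*The same guarantees are achievable if the only feedback on each constraint is whether an outage occurred.*

*Proof.* The first claim is Theorem 1 and (1), with $k_i\le2$.

For the second, let $\mathcal K_i$ be the known chain of possible sets for constraint $i$. After an outage, give the algorithm the union of all members of $\mathcal K_i$ that exclude $P_ix^t$. Otherwise give it $\mathbb R^{k_i}$. These sets are convex and nested, contain the true sets, and produce the same outages for the algorithm. Enlarging the sets preserves compliance and Assumption 1, so Theorem 1 applies. $\square$

With the SLA $\{\emptyset\}$, nestedness is not needed. We then obtain bounds for the usual benchmark, the best point satisfying all constraints in all slots.

**Corollary 2.** *Let the constraints be $g_i^t(P_ix)\le0$, with each $g_i^t$ convex and $G$-Lipschitz on $\mathbb R^{k_i}$. Static regret at most $GR(\sqrt{2T}+1)$ is achievable together with either of the following.*

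1. *If some $u\in\Omega$ has $g_i^t(P_iu)<-G\epsilon$ for all $i,t$, where $0<\epsilon\le R$, then $g_i^t(P_ix^t)\ge0$ in only $O(k_iL)$ slots for each $i$.*
2. *If the constraints merely have a common feasible point in $\Omega$, then*
$$\sum_{t,i}[g_i^t(P_ix^t)]^+=O\Big(GR\sum_ik_i\log(2MT)\Big).$$

*Proof.* Give every constraint the SLA $\{\emptyset\}$. For the first claim, take $K_i^t=\{g_i^t<0\}$. Every feasible point is a limit of compliant points on its segment to $u$, so (8) bounds the regret against it.

For the second, take $K_i^t=\{g_i^t\le GR/(MT)\}$. Assumption 1 then holds with $\epsilon=R/(MT)$. Each outage contributes at most $GR$ to the sum, and all other terms together contribute at most $GR$. $\square$

## V. Lower Bounds

We first show that the logarithm is necessary. As in [3], the proof lets the adversary stop at any one of a sequence of growing scales.

**Theorem 2.** *Let $M,k\ge1$ and $b\ge0$ be integers. Let $\Omega=[0,1]^{Mk}$ and $G=(Mk)^{-1/2}$, and let $P_i$ select the $i$-th group of $k$ coordinates. Give each constraint the SLA "at most $b$ outages". Suppose that a randomized algorithm has expected regret at most $\mathcal R$ on every fixed sequence satisfying Assumption 1 with $\epsilon=1/2$. Then on some such sequence, with $\nu=\max\{k,b\}$,*

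$$\mathbb E\,\mathrm{OutageFit}^T\ge\frac{M\nu}{32}\left\lfloor\log_{32}\frac T{\max\{\mathcal R,\nu\}}\right\rfloor.$$

*For $k=1$, the statement also holds with all sequences restricted to nested constraints.*

*Proof.* Let $J$ be the integer part in the bound, and assume $J\ge1$. Form consecutive blocks $j=1,\dots,J$ of lengths $D_j=2^{j-1}\lfloor T/2^J\rfloor$. Put $\beta_j=16^{j-J}/2$ for $0\le j\le J$. Then $D_j\ge\nu$ and $D_j\beta_j/4\ge T/32^J\ge\mathcal R$.

During the blocks, the cost is the average $\bar x$ of the coordinates of $x$. In each slot of block $j$, each constraint is independently *active* with probability $\nu/(16D_j)$. An active constraint requires a uniformly random coordinate of its group to be at least $\beta_j$. An inactive constraint requires nothing. After the blocks, costs vanish and all constraints are inactive. The all-ones vector satisfies Assumption 1 with $\epsilon=1/2$, and for $k=1$ the constraints are nested.

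Now stop this sequence after block $j$, switching off all later costs and constraints. Define a reservation $y$ as follows.

- If $k\ge b$, set a coordinate to $\beta_j$ if it was selected in block $j$, and to $\beta_{j-1}$ otherwise.
- If $b>k$, set a whole group to $\beta_j$ if its constraint was active more than $b$ times in block $j$, and to $\beta_{j-1}$ otherwise.

In both cases $y$ is compliant for the stopped sequence. By Markov's inequality, each coordinate equals $\beta_j$ with probability at most $1/16$. Hence $\mathbb E\bar y\le\beta_j/8$. The first $j$ blocks have at most $2D_j$ slots, so the regret guarantee implies

$$\mathbb E\sum_{t\in\text{block }j}\bar x^t\le\frac{D_j\beta_j}4+\mathcal R\le\frac{D_j\beta_j}2.$$

The same bound holds on the full sequence, since the two agree through block $j$. By Markov's inequality, in expectation at least half of the $MkD_j$ slot–coordinate pairs in block $j$ have a reservation below $\beta_j$. Each pair is selected with probability $\nu/(16kD_j)$, independently of the reservation in that slot. Block $j$ thus contributes at least $M\nu/32$ expected outages.

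Summing over the blocks and fixing a realization that attains at least the mean proves the claim. $\square$

Suppose that $\mathcal R,k,b\le T^{1-\gamma}$ for a fixed $\gamma>0$, and that $M$ is polynomial in $T$. By (1), $|O_i|\le(b+1)\mathrm{Br}(O_i,\mathcal S_i)+b$. The expected breach count per constraint is then $\Omega(\log T)$ for $k=1$ and every such budget $b$, and $\Omega(k\log T)$ for $b=0$. Both match Theorem 1 up to constants.

Finally, without nestedness a deterministic no-regret algorithm cannot keep the benchmark's outage rate.

**Theorem 3.** *Let $k,D\ge1$ be integers and let $\rho=1/((k+1)D)$. Let $\Omega$ be a regular simplex in $\mathbb R^k$ with unit edges, with one constraint whose map is the identity and whose SLA is the $(1,\rho)$-bucket. For every deterministic algorithm there is a sequence with linear costs that satisfies Assumption 1, with $G$ and $\epsilon$ depending only on $k$, on which*

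$$|O_1|\ge(k+1)\rho\,\big(T-2(k+1)\mathrm{Reg}^T\big).$$

*Proof.* Let $n=k+1$, and let $\lambda_0,\dots,\lambda_k$ be the barycentric coordinates. The adversary keeps a pointer $j$. It can compute $x^t$ in advance, because the algorithm is deterministic.

- If $\lambda_j(x^t)\le1/(2n)$, it uses the cost $-\lambda_j$ and no constraint. Call this a *waiting* slot.
- Otherwise it uses zero cost and the constraint $\lambda_j\le1/(2n)$, which causes an outage. It then inserts $D-1$ slots with no cost or constraint, and advances $j$ cyclically.

Points sufficiently near vertex $j$ suffer outages only when the pointer is at $j$, and these outages are at least $nD$ slots apart. So all vertices are compliant and Assumption 1 holds.

If there are $W$ waiting slots, the algorithm's cost is at least $-W/(2n)$, while the best vertex has cost at most $-W/n$. Hence $W\le2n\,\mathrm{Reg}^T$. The number of outages is at least $(T-W)/D$. $\square$

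By (1), for fixed $k$ and $D$, a deterministic algorithm with sublinear regret therefore has $\Omega(T)$ breaches of $\mathcal S^{(k)}$ on these sequences. The multiplier $2k$ in Theorem 1 is optimal among deterministic algorithms for $k=1$, and within a factor of two for every $k$.

## VI. Conclusion

Under a Slater condition, an online controller can have $O(\sqrt T)$ regret against the best SLA-compliant fixed reservation while breaching the agreement of each location and link only logarithmically often. The logarithmic dependence on the horizon is necessary at this regret. For general convex constraints, the guarantee holds with the allowance multiplied by $2k$, and deterministic algorithms need a multiplier of at least $k+1$.

The results concern static benchmarks, and the constants in the breach bounds are large and have not been optimized. The exact multiplier, and the best dependence of the breach count on $k$ for general constraints, remain open.

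## References

[1] A. Chouayakh and A. Destounis, "Towards no regret with no service outages in online resource allocation for edge computing," in *IEEE ICC*, 2022.

[2] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *NeurIPS*, 2024.

[3] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[4] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[5] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *Journal of Machine Learning Research*, vol. 10, 2009.

[6] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," in *ICML*, 2019.

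[7] N. Liakopoulos, G. Paschos, and T. Spyropoulos, "No regret in cloud resources reservation with violation guarantees," in *IEEE INFOCOM*, 2019.

[8] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv preprint, 2025.

[9] S. Shalev-Shwartz, "Online learning and online convex optimization," *Foundations and Trends in Machine Learning*, vol. 4, no. 2, 2011.

[10] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM*, vol. 51, no. 4, 2004.

[11] O. Güler, "Barrier functions in interior point methods," *Mathematics of Operations Research*, vol. 21, no. 4, 1996.

[12] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[13] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete & Computational Geometry*, vol. 13, 1995.

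[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, 2007.

[15] I. Bárány, M. Katchalski, and J. Pach, "Quantitative Helly-type theorems," *Proceedings of the American Mathematical Society*, vol. 86, no. 1, 1982.

[16] G. Ivanov and M. Naszódi, "Quantitative Steinitz theorem: A polynomial bound," *Bulletin of the London Mathematical Society*, vol. 56, 2024.
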